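\documentclass[a4paper]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{enumerate,algorithm,algpseudocode}
\usepackage{geometry}
\usepackage[colorlinks]{hyperref}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{definition}{Definition}[section]
\newtheorem{remark}{Remark}[section]
\newcommand{\R}{\mathbb{R}}
\newcommand{\T}{\mathbb{T}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\TV}{\mathrm{TV}}
\newcommand{\Var}{\mathrm{Var}}
\newcommand{\vol}{\mathrm{vol}}
\newcommand{\dist}{\mathrm{dist}}
\newcommand{\Vt}{V_{\mathrm{t}}}
\newcommand{\Vg}{V_{\mathrm{g}}}

\begin{document}
\title{Exponential Query Separations between Generative Samplers with and without a Likelihood}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
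A generative sampler for a Boltzmann distribution may report the likelihood of its output, as a normalizing flow does, or produce samples only, as a generator trained by reversibility may. We show that in the black-box model the difference is exponential, even for targets on which the Metropolis algorithm mixes rapidly. For all large $d$, we construct energies on $\R^d$ with bounded Hessian and Poincar\'e constant $O(\log d)$ that can be sampled to constant accuracy with $O(d^2\log^2d)$ energy evaluations. In the worst case, however, $\exp(\Omega(d/\log d))$ energy queries and exact samples are needed to approximate the normalizing constant, or to generate an approximate sample together with its exact likelihood. When a binary parameter selects between two such energies, the same cost is needed to certify or correct a generator from its samples, even if its conditional laws are exact. Access to its likelihood makes the correction geometrically fast. Every cheaper implementation of a reversible kernel for these targets gives an exponentially small reversibility loss to some incorrect generator. The lower bounds extend, with cost $\exp(\Omega(n^{1/4}/\log n))$, to black-box systems of $n$ spins with relaxation time $O(n\log n)$.
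\end{abstract}

{\small\noindent\textbf{\textit{Keywords:}} generative sampler; reversibility; normalizing constant; Poincar\'e inequality; query complexity

\medskip
\noindent\textbf{\textit{Mathematics Subject Classification:}} 65C05; 68Q17; 60J22}

\section{Introduction}\label{sec:intro}

Computations in statistical physics and Bayesian inference often require samples from a density $\pi_V=e^{-V}/Z(V)$, where the energy $V$ can be evaluated and the normalizing constant $Z(V)$ is unknown. The Metropolis algorithm uses only differences of $V$. When $V$ is smooth and $\pi_V$ has good isoperimetry, it converges in polynomial time from an exponentially warm start \cite{ALPW}. At no point does it compute the density of the state it returns.

Most learned samplers do compute such a density. Boltzmann generators \cite{Noe} and variational autoregressive networks \cite{Wu} return a state $X$ with its likelihood $q_\theta(X)$. The weight $e^{-V(X)}/q_\theta(X)$ is then used to train the model, to assess it and to remove its bias. Annealed importance sampling \cite{Neal}, diffusion samplers \cite{ZC} and their discrete counterparts \cite{LEAPS} use an analogous weight on trajectories.

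Li, Wang and Zhang \cite{LWZ} recently proposed to dispense with the likelihood. They fix a Markov kernel $P$ that is reversible for the target, and train the law $\mu$ of an unrestricted generator with the maximum mean discrepancy (MMD) loss
\begin{equation}\label{eq:loss}
\mathcal L_P(\mu)=\mathrm{MMD}^2\big(\mu\otimes P,\ (\mu\otimes P)\circ\tau^{-1}\big),\qquad \tau(x,x')=(x',x).
\end{equation}
No Jacobian appears, and the method applies to targets with a discrete parameter. This raises two questions. Are there targets that are easy for a reversible chain but out of reach of every sampler with a likelihood? Conversely, can a well-chosen reversible kernel always replace the likelihood in detecting and correcting the errors of a generator?

Both questions concern the relation between sampling and integration. The two tasks are equivalent for self-reducible problems \cite{JVV}, and both have polynomial cost for well-conditioned log-concave densities \cite{LV,GLL}. Exponential lower bounds for general smooth energies, such as \cite{HZ}, rely on a hidden mode and make sampling hard as well. Unseen mass is also the obstruction to certification discussed in \cite{Xu}. Chehab et al.\ \cite{CKSV} show that one particular scheme, geometric tempering, can destroy good isoperimetry. Other related results concern the computational hardness of convergence diagnostics \cite{BBM} and of learning to sample Ising models \cite{RV}, and the gap between learning a distribution and learning its score \cite{Score}. The closest precedent that we know of is algebraic: a black-box group can be sampled efficiently \cite{Babai}, although finding its order takes exponentially many queries \cite{BS}. That example has no ambient geometry, and to our knowledge no such gap was known for smooth densities with a Poincar\'e inequality.

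In this paper, we answer both questions in the black-box model. We consider energies on $\R^d$ with Hessian $O(1)$ and Poincar\'e constant $O(\log d)$, which differ from a fixed quadratic by $O(d)$. Each of them can be sampled to constant accuracy by $O(d^2\log^2d)$ Metropolis steps. An algorithm may query the energy and all its derivatives, may request exact samples, and has unlimited computing power. For a small absolute constant $c$ and large $d$, we prove the following worst-case statements about algorithms that make at most $\exp(cd/\log d)$ such calls.
\begin{itemize}
\item \textbf{Sampling does not give integration.} No algorithm approximates $Z(V)$ within a factor $\exp(cd/\log d)$ with probability $2/3$ (Theorem \ref{th:cont}). The number of calls is optimal up to the logarithm in the exponent.
\item \textbf{Samplers with a likelihood fail.} If an algorithm always reports the exact likelihood of its output, then for some target its output law is at total variation distance $1-o(1)$ from the target (Theorem \ref{th:cont}). The architecture and the training procedure are arbitrary.
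\item \textbf{Reversibility cannot replace a likelihood.} Let a binary parameter select between two such energies, and let a generator have exact conditional laws. No algorithm can test or correct its mode weights. For every algorithm that implements a reversible kernel on all these targets, some target makes \eqref{eq:loss} exponentially small while the generator has error at least $1/7$. If the generator's likelihood is supplied, $t$ Metropolis steps reduce the error to $3^{-t}$ (Theorem \ref{th:hybrid}).
\item \textbf{Spin systems behave in the same way.} The lower bounds hold for black-box energies of $n=d^4$ spins with bounded single-flip differences and relaxation time $O(n\log n)$ (Theorem \ref{th:spin}).
\end{itemize}

The hard target is a thin tube around a randomly embedded flat torus. Its normalizing constant is proportional to the volume of the torus, and the period lattice is hidden as in Simon's problem \cite{Simon} and its continuous version \cite{EHKS}. The main work is to keep the target well conditioned. We use a torus that has a large spectral gap although all its periods are long. We then join the tube to a Gaussian background and round off the ridge between them, using the negative curvature of the ridge to preserve the Poincar\'e inequality.

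Section \ref{sec:prelim} fixes the class of targets and the oracle model. Section \ref{sec:construction} gives the construction, and Section \ref{sec:theory} proves its properties. Section \ref{sec:results} derives the separations for continuous, hybrid and discrete systems. Section \ref{sec:conclusion} discusses their scope.

\section{Preliminaries}\label{sec:prelim}

This section collects the notions used below. The letters $c,C$ denote positive absolute constants that may change from line to line. The dimension $d$ is always larger than a suitable absolute constant, and $o(1)$ terms are uniform in everything except $d$. We write $\TV(\mu,\nu)=\sup_S|\mu(S)-\nu(S)|$.

\subsection{Reversibility and Conductance}

A kernel $P$ is reversible for $\pi$ if the measure $Q(dx,dx')=\pi(dx)P(x,dx')$ is symmetric. Its conductance $\Phi$ is the infimum of $Q(S\times S^c)/\pi(S)$ over sets with $0<\pi(S)\le1/2$.

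\begin{definition}[Reversibility Defect]
For a probability measure $\mu=f\pi$, set
\begin{equation}\label{eq:defect}
\mathcal R_P(\mu)=\TV\big(\mu\otimes P,(\mu\otimes P)\circ\tau^{-1}\big)=\frac12\int|f(x)-f(x')|\,dQ.
\end{equation}
\end{definition}

For every MMD kernel bounded by one in absolute value, the loss \eqref{eq:loss} satisfies $\mathcal L_P(\mu)\le4\mathcal R_P(\mu)^2$.

\subsection{Well-Conditioned Energies}

The Poincar\'e constant $C_P(\nu)$ is the smallest number such that $\Var_\nu f\le C_P(\nu)\int|\nabla f|^2d\nu$ for all Lipschitz $f$. By the Brascamp--Lieb inequality \cite{BL}, $C_P(\nu)\le1/\lambda$ if $\nu\propto e^{-J}$ on a convex set and $J-\lambda|x|^2/2$ is convex. We also use that, for any probability measure $\nu$,
\begin{equation}\label{eq:anchor}
\int f^2d\nu\le5\Var_\nu f+4\int_Bf^2d\nu\qquad\text{whenever }\nu(B)\ge1/2.
\end{equation}
This follows by integrating $(\nu f)^2\le2f^2+2(f-\nu f)^2$ over $B$.

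Let $\alpha=10^{-7}$ and $\gamma=\mathcal N(0,\alpha^{-1}I_d)$. Let $C_*$ be a large absolute constant, to be fixed in Theorem \ref{th:main}.

\begin{definition}[Well-Conditioned Energy]\label{def:class}
The class $\mathcal V_d$ consists of the smooth functions $V:\R^d\to\R$ with
\[
\sup_x\|\nabla^2V(x)\|\le100,\qquad C_P(\pi_V)\le C_*\log d,\qquad \sup_x\Big|V(x)-\frac\alpha2|x|^2\Big|\le C_*d.
\]
\end{definition}

These targets are easy for a reversible chain. The proof of the next statement is standard and is given in Appendix \ref{app:metropolis}.

\begin{proposition}[Rapid Mixing]\label{prop:mix}
Let $V\in\mathcal V_d$, and let $P$ be the Metropolis kernel with proposal $\mathcal N(x,I_d/(100d))$. Then $\Phi\ge c/(\sqrt d\log d)$, and $\TV(\mu,\pi_V)\le\mathcal R_P(\mu)/\Phi$ for all $\mu\ll\pi_V$. Started from $\gamma$, the chain $(I+P)/2$ has total variation error at most $\eta$ after $Cd\log^2d\,(d+\log(1/\eta))$ steps.
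\end{proposition}

\subsection{The Oracle Model}

\begin{definition}[Oracle Algorithm]
An algorithm of cost $N$ is a randomized adaptive procedure that makes at most $N$ calls of the following two kinds. An \emph{energy query} at $y$ returns the restriction of $V$ to the unit ball $B(y,1)$. A \emph{sample query} returns a fresh exact sample from $\pi_V$. The \emph{transcript} consists of the algorithm's random seed, its calls and their answers.
\end{definition}

\begin{definition}[Sampler with a Likelihood]
A sampler with a likelihood is an oracle algorithm with two stages. Training returns a parameter $\theta$. Generation returns a state $X$ and the number $q_\theta(X)$. For every $V\in\mathcal V_d$, the function $q_\theta$ must be a density of the conditional law of $X$ given $\theta$. Both stages may call the oracle, so $q_\theta$ may also depend on $V$.
\end{definition}

\section{Construction Based on a Hidden Lattice}\label{sec:construction}

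We construct a latent space, a decoder and an energy. The parameters are
\begin{equation}\label{eq:param}
m=\Big\lfloor\frac{c_0d}{\log d}\Big\rfloor,\qquad r=10^4\sqrt d,\qquad \ell=1000\,r,\qquad \rho=2\ell\sqrt m.
\end{equation}
Here $m$ is the latent dimension and $r$ is the scale of the tube. The decoder bends on the scale $\ell$, and it depends on randomness within distance $\rho$. The absolute constant $c_0\le1/40$ is fixed in Lemma \ref{lem:decoder}. In particular, $d^{2m}\le e^{d/20}$.

Fix a smooth, even, log-concave function $\chi:\R\to[0,1]$ that equals one on $[-1,1]$ and vanishes outside $(-2,2)$. One may convolve the indicator of $[-3/2,3/2]$ with an even log-concave mollifier.

\subsection{The Latent Torus}

By a theorem of Conway and Thompson \cite[Chapter II, Theorem 9.5]{MH}, for all large $m$ there is a self-dual lattice $\Gamma_m\subset\R^m$ whose nonzero vectors have length at least $\sqrt m/5$. Put $\Gamma=200\ell\,\Gamma_m$. Its nonzero vectors have length at least $20\rho$.

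Let $\T_0=\R^m/2\Gamma$. This torus contains the group $\Gamma/2\Gamma\cong\mathbb F_2^m$. For a subgroup $H\subset\Gamma/2\Gamma$, let $\T_H=\T_0/H$, with its flat metric.

\begin{lemma}\label{lem:torus}
For every $H$, we have $\vol(\T_H)=(400\ell)^m/|H|\in[1,e^d]$, and the uniform law on $\T_H$ has Poincar\'e constant at most $C\log d$. For $0<\eta\le1$, the torus $\T_0$ has a $\Gamma$-invariant $\eta$-net that contains $0$ and has at most $(d^2/\eta)^m$ points.
\end{lemma}

\begin{proof}
The volume formula holds because $\Gamma_m$ has covolume one. The period lattice of $\T_H$ contains $2\Gamma$, so its dual is contained in $\Gamma_m/(400\ell)$. Every nonzero Fourier frequency thus has length at least $\sqrt m/(2000\ell)$. Hence the Poincar\'e constant is at most $C\ell^2/m\le C\log d$.

For the net, lift a maximal $\eta$-separated subset of $\R^m/\Gamma$ that contains $0$. The open balls of radius $\eta/2$ around the lifted points are disjoint, and each contains an open cube of side $\eta/\sqrt m$. So there are at most $(400\ell\sqrt m/\eta)^m\le(d^2/\eta)^m$ points.
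\end{proof}

\subsection{The Random Decoder}

We map the torus into $L^2$ by translating a Gaussian, as in \cite{HR}, and then apply a random projection, as in \cite{BW}. The Gaussian is truncated so that the decoder is exactly local.

Let $\phi_0\propto e^{-|z|^2/\ell^2}$ on $\R^m$, normalized by $\|\phi_0\|_2=\ell$. Put $\phi(z)=\phi_0(z)\chi(|z|/(\ell\sqrt m))$, which is supported in the ball of radius $\rho$. For $z\in\T_H$, let $\Psi(z)=\phi(\cdot-z)\in L^2(\T_H)$. Let $W$ be an $\R^d$-valued standard white noise on $\T_H$, and define
\begin{equation}\label{eq:decoder}
A\psi=d^{-1/2}\int\psi\,dW,\qquad F(z)=A\Psi(z)-A\Psi(0).
\end{equation}
The map $F:\T_H\to\R^d$ is almost surely smooth, and $F(0)=0$.

\begin{lemma}\label{lem:decoder}
If $c_0$ is small enough, then for every $H$ the following event $\mathcal G$ has probability at least $1-2e^{-cd}$. For all $z,z'\in\T_H$ and all unit vectors $u\in\R^m$,
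\begin{gather}
0.9\le|\partial_uF(z)|\le1.1,\qquad|\partial_u^2F(z)|\le2/\ell,\label{eq:local}\\
\tfrac14\min\{\dist(z,z'),\ell\}\le|F(z)-F(z')|\le2\ell.\label{eq:global}
\end{gather}
\end{lemma}

\begin{proof}
For unit vectors $u_1,\dots,u_j$ with $0\le j\le3$,
\[
\|\partial_{u_1}\cdots\partial_{u_j}\phi_0\|_2\le C\ell^{1-j},\qquad \|\partial_{u_1}\cdots\partial_{u_j}(\phi-\phi_0)\|_2=o(\ell^{1-j}).
\]
To see this, rescale to $\ell=1$, so that $\phi_0^2$ is the density of $\mathcal N(0,I_m/4)$. Both derivatives are bounded by $C\phi_0(z)\prod_i(1+|\langle u_i,z\rangle|)$. The second is supported on $\{|z|\ge\sqrt m\}$, whose Gaussian probability tends to zero, and the Cauchy--Schwarz inequality applies.

The autocorrelation of $\phi_0$ is $\ell^2e^{-|z|^2/(2\ell^2)}$. Since the periods have length at least $20\rho$, only the nearest translate can contribute to $\langle\Psi(z),\Psi(z')\rangle$. Therefore
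\begin{equation}\label{eq:hilbert}
\begin{gathered}
\|\partial_u\Psi(z)\|^2=1+o(1),\qquad\|\ell\,\partial_u^2\Psi(z)\|^2=3+o(1),\\
\|(\Psi(z)-\Psi(z'))/\ell\|^2=2-2e^{-\dist(z,z')^2/(2\ell^2)}+o(1).
\end{gathered}
\end{equation}

Let $T$ be the set of all vectors whose norms appear in \eqref{eq:hilbert}. It lies in the ball of radius $2$. It is a union of three $C$-Lipschitz images of $\T_H\times S^{m-1}$ or $\T_H\times\T_H$, so it has a $C\eta$-net of size $3(d^2/\eta)^{2m}$ for $0<\eta\le1$. By Dudley's inequality, its Gaussian width satisfies $w(T)\le C\sqrt{m\log d}$. The matrix deviation inequality \cite[Section 9.1]{Ver} states that, for $t\ge1$,
\[
\sup_{\psi\in T}\big||A\psi|-\|\psi\|\big|\le\frac C{\sqrt d}\Big(w(T)+t\sup_{\psi\in T}\|\psi\|\Big)
\]
with probability at least $1-2e^{-t^2}$. It applies in $L^2$ by passing to finite subsets of $T$. If $c_0$ and $t/\sqrt d$ are small constants, the right side is at most $1/20$.

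Together with \eqref{eq:hilbert}, this gives \eqref{eq:local} and the upper bound in \eqref{eq:global}. It gives the lower bound when $\dist(z,z')\ge\ell/2$, because $(2-2e^{-1/8})^{1/2}>0.48$. If $s=\dist(z,z')\le\ell/2$, Taylor's formula gives $|F(z)-F(z')|\ge0.9s-s^2/\ell\ge0.4s$.
\end{proof}

\subsection{The Energy}

Define a truncated Gaussian kernel, a tube density and two energies by
\begin{equation}\label{eq:tube}
\begin{gathered}
\kappa(x)=e^{-|x|^2/2}\chi\Big(\frac{|x|}{5r}\Big),\qquad p(y)=\int_{\T_H}\kappa(y-F(z))\,dz,\\
\Vt=-\log p,\qquad \Vg(y)=2r^2+\frac\alpha2|y|^2.
\end{gathered}
\end{equation}
Let $\pi^\circ$ be the probability measure proportional to $p$. It is the law of $F(z)+\xi$, where $z$ is uniform and $\xi$ is independent with density proportional to $\kappa$. The mass $\int p=\vol(\T_H)\int\kappa$ does not depend on $F$.

The energy $\min\{\Vt,\Vg\}$ has a sharp ridge, which we now round off. Define $\Delta$ by $2\Delta+1=r^2/10$. Choose a smooth even probability density $\vartheta\le10/r^2$ that is supported in $[-\Delta-1,\Delta+1]$ and equals $10/r^2$ on $[-\Delta,\Delta]$. Put $g(t)=\int\min\{t-s,0\}\vartheta(s)\,ds$ and $g(+\infty)=0$. Then $0\le g'\le1$, $g''=-\vartheta$, and
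\begin{equation}\label{eq:g}
0\le\min\{t,0\}-g(t)\le
\begin{cases}\Delta+1,&\text{for all }t,\\ 1,&|t|\ge\Delta,\\ 0,&|t|\ge\Delta+1.\end{cases}
\end{equation}
The energy of the construction is
\begin{equation}\label{eq:V}
V=\Vg+g(h),\qquad h=\Vt-\Vg.
\end{equation}
Note that $V(y)$ is a fixed function of $y$ and $p(y)$.

For $0\le k\le m$, let $V^{(k)}$ be the following random energy. Choose $H$ uniformly among the $k$-dimensional subspaces of $\mathbb F_2^m$, draw $W$ conditioned on $\mathcal G$, and apply \eqref{eq:V}.

\section{Theoretical Analysis}\label{sec:theory}

We show that $V^{(k)}$ is well conditioned, that its normalizing constant determines $k$, and that oracle calls reveal almost nothing about $k$. In Sections \ref{sec:smooth} and \ref{sec:poincare}, we fix $H$ and a decoder satisfying \eqref{eq:local} and \eqref{eq:global}.

\subsection{Smoothness and the Normalizing Constant}\label{sec:smooth}

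Let $\delta(y)$ be the distance from $y$ to $F(\T_H)$.

\begin{lemma}\label{lem:tube}
We have $\Vt\ge\delta^2/2-d$ everywhere. At points where $\delta\le4r$,
\[
\Vt\le\delta^2/2+1,\qquad\big||\nabla\Vt|-\delta\big|\le2\sqrt m,\qquad\|\nabla^2\Vt\|\le2.
\]
\end{lemma}

\begin{proof}
The first claim follows from $\vol(\T_H)\le e^d$.

Fix $y$ with $\delta=\delta(y)\le4r$. Let $z_*$ minimize $J(z)=|y-F(z)|^2/2$, and let $B$ be the ball of radius $60r$ around $z_*$. This is a Euclidean ball. On $B$ we have $|y-F|\le70r$, so \eqref{eq:local} gives
\[
\partial_u^2J=|\partial_uF|^2-\langle y-F,\partial_u^2F\rangle\in[1/2,2].
\]
Put $\tilde p(y')=\int_Be^{-|y'-F(z)|^2/2}dz$ and $\nu\propto e^{-J}\mathbf 1_B$. Since $\nabla J(z_*)=0$ and $r\ge\sqrt m$,
\[
\tilde p(y)\ge e^{-\delta^2/2}\int_Be^{-|z-z_*|^2}dz\ge e^{-\delta^2/2}\ge e^{-8r^2}.
\]
Differentiation gives
\[
-\nabla\log\tilde p(y)=y-\E_\nu F,\qquad-\nabla^2\log\tilde p(y)=I-\mathrm{Cov}_\nu F.
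\]
By the Brascamp--Lieb inequality, $\mathrm{Cov}_\nu F\preceq2(1.1)^2I$, so the last matrix has norm at most $1.42$. The divergence theorem for $(z-z_*)e^{-J}$ on $B$ gives
\[
\tfrac12\E_\nu|z-z_*|^2\le\E_\nu\langle z-z_*,\nabla J\rangle\le m.
\]
Hence $|\E_\nu F-F(z_*)|\le1.6\sqrt m$.

It remains to compare $p$ with $\tilde p$. If $|y'-y|\le r$ and $\kappa(y'-F(z))>0$, then $|F(z)-F(z_*)|\le15r$, and \eqref{eq:global} forces $z\in B$. Thus, near $y$, the difference $\tilde p-p$ comes only from the cutoff in $\kappa$, which acts where $|y'-F(z)|\ge5r$. At $y$, this difference and its first two derivatives have norm at most
\[
Cr^2e^{-25r^2/2}e^d\le e^{-4r^2}\tilde p(y).
\]
Since $|\nabla\log\tilde p(y)|\le5r$, the functions $\log p$ and $\log\tilde p$ agree at $y$ up to $o(1)$, and so do their first two derivatives.
\end{proof}

\begin{lemma}\label{lem:energy}
The following statements hold.
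\begin{enumerate}[(i)]
\item On $\{h\le r^2\}$ we have $|\nabla h|\le3r$ and $\|\nabla^2h\|\le3$. On $\{|h|\le r^2\}$ we also have $|\nabla h|\ge r$.
\item The energy $V$ is smooth, and $-100I\preceq\nabla^2V\preceq2I$. The function $U=\Vg-V$ is $3r$-Lipschitz, takes values in $[0,3r^2]$, and vanishes outside $B(0,3\ell)$.
\item We have $1\le Z(V)/\int p\le1+e^{-d}$ and $\TV(\pi_V,\pi^\circ)\le e^{-d}$.
\end{enumerate}
\end{lemma}

\begin{proof}
On the support of $p$ we have $|y|\le2\ell+10r=2010r$. There $2r^2\le\Vg\le2.25r^2$ and $|\nabla\Vg|\le r/1000$.

If $h\le r^2$, then $\Vt\le3.25r^2$, so Lemma \ref{lem:tube} gives $\delta\le2.6r$. If in addition $h\ge-r^2$, then $\Vt\ge r^2$ and $\delta\ge1.4r$. The derivative bounds of Lemma \ref{lem:tube} now give (i).

Near a point with $h>\Delta+1$, including any zero of $p$, we have $V=\Vg$. On $\{h\le r^2\}$,
\begin{equation}\label{eq:hess}
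\nabla^2V=(1-g'(h))\alpha I+g'(h)\nabla^2\Vt-\vartheta(h)\nabla h\nabla h^\top.
\end{equation}
The first two terms together have norm at most $2$, and the last has norm at most $90$. The claims about $U=-g(h)$ follow from (i), \eqref{eq:g} and $h\ge-2.25r^2-d$. This proves (ii).

By \eqref{eq:g}, $V\le\Vt$ everywhere, with equality where $h\le-\Delta-1$. Elsewhere $V\ge\Vg-r^2$. Therefore
\[
0\le\int(e^{-V}-p)\le e^{-r^2}\int e^{-\alpha|y|^2/2}dy\le e^{-r^2+10d}\le e^{-d}.
\]
Since $e^{-V}\ge p$ and $\int p\ge1$, this proves (iii).
\end{proof}

\subsection{The Poincar\'e Inequality}\label{sec:poincare}

Rounding the ridge changes the density by a factor as large as $e^{cd}$, so a bounded perturbation argument would lose too much. We use instead that the ridge is strongly unstable in one direction. Negative curvature at saddles is used through Lyapunov functions in \cite{MS}. Here Bochner's identity gives the estimate directly.

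\begin{lemma}\label{lem:poincare}
We have $C_P(\pi_V)\le C\log d$. The same bound holds for $\pi_V$ conditioned on $B(0,R)$, for any $R\ge3\ell$.
\end{lemma}

\begin{proof}
All integrals below are over $B(0,R)$, where $R=\infty$ is allowed. This ball contains the support of $p$. Let $f$ be smooth and Lipschitz, normalized by $\int fp=0$, and put $\mathcal D=\int|\nabla f|^2e^{-V}$. It suffices to show that $\int f^2e^{-V}\le C\mathcal D\log d$. By \eqref{eq:g}, $e^{-V}\ge\max\{p,e^{-\Vg}\}$.

\emph{The tube.} The law of $\xi$ has Poincar\'e constant at most one by the Brascamp--Lieb inequality. Apply the Poincar\'e inequality on the product space to $f(F(z)+\xi)$. Lemma \ref{lem:torus} and \eqref{eq:local} give
\begin{equation}\label{eq:p1}
\int f^2p\le C\log d\int|\nabla f|^2p\le C\mathcal D\log d.
\end{equation}

\emph{The background.} On $B(0,r)$ we have $\delta\le r$, because $F(0)=0$. Hence $e^{-\Vg}\le p$ there, by Lemma \ref{lem:tube}. Also $\gamma(B(0,r))\ge1-d/(\alpha r^2)=0.9$. The measure $\gamma$ conditioned on $B(0,R)$ has Poincar\'e constant at most $1/\alpha$. So \eqref{eq:anchor} gives
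\begin{equation}\label{eq:p2}
\int f^2e^{-\Vg}\le\frac5\alpha\mathcal D+4\int f^2p\le C\mathcal D\log d.
\end{equation}

\emph{The ridge.} Let $K=\{|h|\le\Delta\}$. Outside $K$, \eqref{eq:g} gives $e^{-V}\le e\,(p+e^{-\Vg})$. By \eqref{eq:p1} and \eqref{eq:p2},
\begin{equation}\label{eq:p3}
\int_{K^c}f^2e^{-V}\le C\mathcal D\log d.
\end{equation}
Consider the smooth vector field $u=\chi(2h/r^2)\nabla h/r$, which is supported in the compact set $\{|h|\le r^2\}$. By Lemma \ref{lem:energy}, everywhere
\[
|u|\le3,\qquad\|\nabla u\|_{\mathrm{HS}}\le\frac{3\sqrt d+C}r\le1,\qquad\nabla^2V[u,u]\le18.
\]
On $K$ we have $u=\nabla h/r$, $|u|\ge1$ and $\vartheta(h)=10/r^2$. There \eqref{eq:hess} gives
\[
\nabla^2V[u,u]\le2|u|^2-10|u|^4\le-8.
\]
For a smooth compactly supported vector field $Y$, two integrations by parts give Bochner's identity
\[
\int\big(\operatorname{div}Y-\langle\nabla V,Y\rangle\big)^2e^{-V}=\int\big(\operatorname{tr}[(\nabla Y)^2]+\nabla^2V[Y,Y]\big)e^{-V}.
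\]
Take $Y=fu$. The left side is nonnegative, and $\operatorname{tr}[(\nabla Y)^2]\le\|\nabla Y\|_{\mathrm{HS}}^2\le18|\nabla f|^2+2f^2$. Therefore
\[
6\int_Kf^2e^{-V}\le18\,\mathcal D+20\int_{K^c}f^2e^{-V}.
\]
Combining this with \eqref{eq:p3} proves the lemma.
\end{proof}

\subsection{Simulation of the Oracle}

An energy query could in principle depend on every point of the torus. We show that, with high probability, it can be answered by reading the noise in one new ball. The center of that ball is predicted from the noise already read.

To compare different subgroups, we work on $\T_0$. In \emph{experiment $H$}, the noise is an unconditioned white noise on $\T_H$, lifted periodically to $\T_0$. That is, a function $\psi\in L^2(\T_0)$ is replaced by $\sum_{v\in H}\psi(\cdot+v)$ before it is integrated against $W$. Formula \eqref{eq:decoder} on $\T_0$ then gives the lift of the decoder.

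Let $\mathcal Z\subset\T_0$ be the net of Lemma \ref{lem:torus} with $\eta=1$, so that $|\mathcal Z|\le e^{d/20}$. Algorithm \ref{alg:sim} answers the calls without knowing $H$. Ties are broken by a fixed order on $\mathcal Z$.

\begin{algorithm}[ht]
\caption{Simulated oracle}\label{alg:sim}
\begin{algorithmic}[1]
\State Set $z_0=0$ and $S_0=B(z_0,2\rho)\subset\T_0$. Read the noise on $S_0$.
\For{$t=1$ to $N$}
\If{call $t$ is a sample query}
\State Draw $z$ uniformly on $\T_0$, and draw $\xi$. Let $z_t\in\mathcal Z$ be nearest to $z$.
\State Read the noise on $S_t=S_{t-1}\cup B(z_t,2\rho)$. Return $F(z)+\xi$.
\ElsIf{call $t$ is an energy query at $y$}
\State Call $z\in\mathcal Z$ a \emph{candidate} if it is within $3\rho$ of one of $z_0,\dots,z_{t-1}$.
\State Let $z_t$ be the candidate that minimizes
\[
\hat\delta(z)^2=\big|y+A\Psi(0)-A(\mathbf 1_{S_{t-1}}\Psi(z))\big|^2+\big\|\mathbf 1_{S_{t-1}^c}\Psi(z)\big\|^2.
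\]
\State Read the noise on $S_t=S_{t-1}\cup B(z_t,2\rho)$.
\State Return \eqref{eq:V} on $B(y,1)$, with the integral defining $p$ restricted to $B(z_t,\rho)$.
\EndIf
\EndFor
\end{algorithmic}
\end{algorithm}

Every answer uses only noise that has been read. Let $t_H$ be the first $t$ for which the projection $\T_0\to\T_H$ is not injective on $\bigcup_{j\le t}B(z_j,4\rho)$. Whether $t_H=t$ is decided before the noise is read at step $t$.

\begin{lemma}\label{lem:sim}
Fix $H$, and run an algorithm of cost $N$ against Algorithm \ref{alg:sim}.
\begin{enumerate}[(i)]
\item The law of the transcript restricted to $\{t_H>N\}$ is the same sub-probability measure in experiment $H$ and in experiment $\{0\}$.
\item In experiment $H$, the probability that $\mathcal G$ holds, $t_H>N$, and some energy query is answered incorrectly is at most $2Ne^{-d/20}$.
\end{enumerate}
\end{lemma}

\begin{proof}
The centers lie in a finite set, so the balls that may be read generate a finite partition of $\T_H$. The noises on different parts are independent. Each center is chosen from noise already read and from independent randomness. By induction, the unread noise is therefore a white noise conditionally on the past.

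At each step $t<t_H$, the set $S_t\setminus S_{t-1}$ projects injectively into the unread part of $\T_H$. The newly read noise is thus a fresh white noise in both experiments. The same holds for $S_0$. This proves (i).

For (ii), consider an energy query $y$ at a step $t\le t_H$, and condition on the past. For each $z\in\mathcal Z$, the vector $y-F(z)$ is Gaussian, with some mean $b_z$ and covariance $\sigma_z^2I_d/d$. Put $D_z^2=|b_z|^2+\sigma_z^2$. The norm of this vector has variance at most $\sigma_z^2/d$, so its mean lies in $[(1-1/d)D_z,D_z]$. By Gaussian concentration and a union bound,
\begin{equation}\label{eq:predict}
D_z/2\le|y-F(z)|\le2D_z\qquad\text{for all }z\in\mathcal Z,
\end{equation}
except with probability $2|\mathcal Z|e^{-d/10}\le2e^{-d/20}$.

If $z$ is a candidate, then $B(z,\rho)\cup S_{t-1}$ projects injectively, so $D_z=\hat\delta(z)$. If no point of $z+H$ is a candidate, then the projection of $B(z,\rho)$ is entirely unread, so $D_z\ge\|\phi\|_2\ge900r$.

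Assume $\mathcal G$ and \eqref{eq:predict}. If $\delta(y)\ge11r$, both $p$ and its restricted version vanish on $B(y,1)$, and the answer is correct. Otherwise some $z\in\mathcal Z$ has $|y-F(z)|\le12r$, and hence $D_z\le24r$. After translation by an element of $H$, this point is a candidate. It follows that $\hat\delta(z_t)\le24r$ and $|y-F(z_t)|\le48r$. Any $z'$ that contributes to $p$ on $B(y,1)$ now satisfies $|F(z')-F(z_t)|\le59r<\ell/4$. By \eqref{eq:global}, its distance from $z_t$ in $\T_H$ is at most $236r<\rho$. So the answer is again correct. A union bound over the queries proves (ii).
\end{proof}

These lemmas combine into the result from which all the separations follow.

\begin{theorem}\label{th:main}
There is an absolute constant $C_*$ such that the following holds for all large $d$ and all $0\le k\le m$. Put $Z_*=(400\ell)^m\int\kappa$.
\begin{enumerate}[(i)]
\item Almost surely, $V^{(k)}\in\mathcal V_d$ and $1\le2^kZ(V^{(k)})/Z_*\le1+e^{-d}$.
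\item For every algorithm of cost $N\ge1$, the laws of its transcripts on $V^{(0)}$ and on $V^{(k)}$ are within total variation distance $2N^22^{k-m}$.
\end{enumerate}
\end{theorem}

\begin{proof}
Part (i) follows from Lemmas \ref{lem:torus}, \ref{lem:energy} and \ref{lem:poincare}, and it fixes $C_*$.

For (ii), let $\PP_k$ be the law of the transcript on $V^{(k)}$. Let $\Sigma$ be the measure of Lemma \ref{lem:sim}(i), averaged over the $k$-dimensional subspaces $H$.

We first bound the mass of $\Sigma$ from below, using experiment $\{0\}$. There the centers are independent of $H$. If $t_H\le N$, then some difference $z_i-z_j$ is within $8\rho$ of a nonzero element $v\in H$. Distinct elements of $\Gamma/2\Gamma$ are at least $20\rho$ apart. Hence $i\ne j$, and each pair determines at most one possible $v$. A given nonzero $v$ belongs to $H$ with probability at most $2^{k-m}$. There are at most $N^2$ pairs, so $\Sigma$ has mass at least $1-N^22^{k-m}$.

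In either experiment, the simulated samples have law $\pi^\circ$ given $F$. On $\mathcal G$, each can be coupled with an exact sample except with probability $e^{-d}$. Lemmas \ref{lem:decoder} and \ref{lem:sim} therefore give, for every set $S$ of transcripts,
\[
\Sigma(S)\le\min\{\PP_0(S),\PP_k(S)\}+\eta,\qquad\eta=2e^{-cd}+2Ne^{-d/20}+Ne^{-d}.
\]
Applying this to $S$ and to its complement yields
\[
\PP_0(S)\le1-\Sigma(S^c)+\eta\le\Sigma(S)+N^22^{k-m}+\eta\le\PP_k(S)+N^22^{k-m}+2\eta.
\]
Since $m=o(d)$, we have $2\eta\le N^22^{k-m}$ for large $d$.
\end{proof}

\section{Separation Results}\label{sec:results}

Throughout this section,
\[
\varepsilon=2^{-m/10}=\exp\big(-\Theta(d/\log d)\big).
\]
We use only the following consequences of Theorem \ref{th:main}, for $0\le k\le m/2$.
\begin{itemize}
\item[(P1)] We have $Z(V^{(k)})=(1+o(1))2^{-k}Z_*$, with $Z_*$ deterministic.
\item[(P2)] For any algorithm of cost at most $1+1/\varepsilon$, the laws of the transcripts on $V^{(0)}$ and $V^{(k)}$ are within total variation distance $\varepsilon^2$.
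\end{itemize}

\subsection{Continuous System: Sampling without a Likelihood}

Every target in the next theorem can be sampled at polynomial cost, by Proposition \ref{prop:mix}.

\begin{theorem}\label{th:cont}
Let $d$ be large, and consider an algorithm of cost at most $1/\varepsilon$.
\begin{enumerate}[(i)]
\item If it returns a number $\hat Z$, then for some $V\in\mathcal V_d$,
\[
\PP\big(\varepsilon Z(V)\le\hat Z\le Z(V)/\varepsilon\big)\le1/2+\varepsilon.
\]
\item If it returns a weight $w\ge0$ with $\E w\le Z(V)$ for every $V\in\mathcal V_d$, then for some $V\in\mathcal V_d$,
\[
\PP\big(w\ge\varepsilon^2Z(V)\big)\le2\varepsilon^2.
\]
\item If it is a sampler with a likelihood, then for some $V\in\mathcal V_d$,
\[
\E\,\TV(q_\theta,\pi_V)\ge1-\varepsilon.
\]
\end{enumerate}
\end{theorem}

\begin{proof}
Take $k=\lfloor m/2\rfloor$, so that $2^{-k}\le2\varepsilon^5$.

For (i), success on $V^{(0)}$ implies $\hat Z\ge\varepsilon Z_*/2$, and success on $V^{(k)}$ implies $\hat Z\le4\varepsilon^4Z_*$. These events are disjoint. By (P2), the two average success probabilities sum to at most $1+\varepsilon^2$.

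For (ii), Markov's inequality on $V^{(k)}$ gives $\PP(w\ge\varepsilon^2Z_*/2)\le8\varepsilon^3\le\varepsilon^2$. By (P2), the same event has probability at most $2\varepsilon^2$ on $V^{(0)}$, where $Z(V)\ge Z_*/2$. Some realization of $V^{(0)}$ therefore satisfies the claim. This argument also works at cost $1+1/\varepsilon$.

For (iii), one further query gives $w=e^{-V(X)}/q_\theta(X)$, and $\E w\le Z(V)$. Take $V$ from (ii), and let $S_\theta=\{x:\pi_V(x)<\varepsilon^2q_\theta(x)\}$. Then $\E\,q_\theta(S_\theta)\ge1-2\varepsilon^2$, while $\pi_V(S_\theta)\le\varepsilon^2$. The expected distance is at least $1-3\varepsilon^2\ge1-\varepsilon$.
\end{proof}

\begin{remark}[Weights on Trajectories]
Part (ii) covers annealed importance sampling and every other nonnegative unbiased estimator of $Z(V)$, including those tuned in a training stage. The proof of (iii) also applies when $X$ is a trajectory with a computable density, and the target is extended by backward kernels with computable densities. The forward and backward path laws are then nearly singular for some $V$.
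\end{remark}

\begin{remark}[Sharpness]
By the last condition of Definition \ref{def:class}, importance sampling from $\gamma$ estimates $Z(V)$ within a factor two using $e^{O(d)}$ queries. So the exponent in (i) is optimal up to a factor $O(\log d)$.
\end{remark}

\subsection{Hybrid System: One Discrete Parameter}

Let $\mathcal M_d$ be the class of targets on $\{1,2\}\times\R^d$ of the form
\[
\pi(j,x)\propto e^{-V_j(x)},\qquad V_1,V_2\in\mathcal V_d,\qquad\frac13\le\frac{Z(V_1)}{Z(V_2)}\le3.
\]
An algorithm may make energy queries and sample queries to both components. In particular, it can sample the generator
\[
\mu=\tfrac12\,\delta_1\otimes\pi_{V_1}+\tfrac12\,\delta_2\otimes\pi_{V_2}.
\]
This generator has exact conditional laws and misses no mode. Indeed, $2/3\le d\mu/d\pi\le2$.

\begin{theorem}\label{th:hybrid}
Let $d$ be large. In (i)--(iii), consider an algorithm of cost at most $1/\varepsilon$.
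\begin{enumerate}[(i)]
\item It cannot distinguish $\TV(\mu,\pi)\le1/100$ from $\TV(\mu,\pi)\ge1/7$ with probability $2/3$ on all of $\mathcal M_d$.
\item If it returns a state, then for some $\pi\in\mathcal M_d$ the law of that state is at total variation distance at least $1/13$ from $\pi$.
\item Suppose that it maps an input state to an output state, and that the resulting kernel $P$ is reversible for the target whenever the target lies in $\mathcal M_d$. Then for some $\pi\in\mathcal M_d$,
\[
\TV(\mu,\pi)\ge1/7\qquad\text{and}\qquad\mathcal R_P(\mu)\le\varepsilon.
\]
In particular, $\mathcal L_P(\mu)\le4\varepsilon^2$ for every MMD kernel bounded by one.
\item If the density of $\mu$ can also be evaluated, then for every $\pi\in\mathcal M_d$, the Metropolis chain with independent proposals from $\mu$ has total variation error at most $3^{-t}$ after $t$ steps.
\end{enumerate}
\end{theorem}

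\begin{proof}
We compare two random targets. In the first, $V_1$ and $V_2$ are independent copies of $V^{(0)}$. In the second, $V_2$ is replaced by an independent copy of $V^{(1)}$. By (P1), the label $1$ has probability $1/2+o(1)$ in the first and $2/3+o(1)$ in the second. Hence $\TV(\mu,\pi)$ is $o(1)$ in the first and $1/6+o(1)$ in the second. An algorithm with access to $V_2$ can generate $V_1$ from its own seed, so (P2) applies to these two random targets. This proves (i).

The probability that an algorithm returns the label $1$ differs by at most $\varepsilon^2$ between the two cases. In one of them, its average error is therefore at least $1/12-o(1)$. This proves (ii).

For (iii), let $a_{ij}$ be the probability that one step of $P$, started from $\delta_i\otimes\pi_{V_i}$, ends with label $j$. Reversibility gives $Z(V_1)a_{12}=Z(V_2)a_{21}$. Write $\E$ and $\E'$ for averages over the first and the second random target. Drawing the initial state takes one more call, so (P1) and (P2) give
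\[
1.9\,\E'a_{12}\le\E'a_{21}\le\E a_{21}+\varepsilon^2\le1.1\,\E a_{12}+\varepsilon^2\le1.1\,\E'a_{12}+2.1\,\varepsilon^2.
\]
Thus some realization of the second target has $a_{12}\le3\varepsilon^2$. The density $d\mu/d\pi$ depends only on the label, and its two values differ by at most $4/3$. The label $1$ has probability at most $3/4$. By \eqref{eq:defect}, $\mathcal R_P(\mu)\le a_{12}\le\varepsilon$.

For (iv), let $f=d\mu/d\pi$. The accepted moves from a state $x$ have density $\min\{f(x),f(x')\}\ge2/3$ with respect to $\pi(dx')$. This minorization gives the rate $3^{-t}$, as in \cite{MT}.
\end{proof}

In the hybrid example of \cite{LWZ}, the kernel changes the label through an explicit rescaling of a one-dimensional coordinate. Part (iii) shows that in high dimension this move has no efficient black-box substitute, even when each component is well conditioned and exact samples from it are available.

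\subsection{Discrete System: Spins with Rapid Relaxation}

Let $n=d^4$. Let $\mathcal E_n$ be the class of energies $E:\{-1,1\}^n\to\R$ with two properties. Flipping one spin changes $E$ by at most one. The Metropolis chain that proposes a uniformly chosen spin flip has spectral gap at least $c_*/(n\log n)$, where $c_*>0$ is a small absolute constant. The lazy version of this chain mixes in $O(n^2\log n)$ steps from every state, since all states have probability at least $(2e)^{-n}$. An energy query now returns one value of $E$.

\begin{theorem}\label{th:spin}
For a suitable $c_*$ and all large $d$, Theorems \ref{th:cont} and \ref{th:hybrid} hold with $\mathcal V_d$ replaced by $\mathcal E_n$, with densities taken relative to counting measure, and with the same $\varepsilon=\exp(-\Theta(n^{1/4}/\log n))$.
\end{theorem}

\begin{proof}
Split the spins into $d$ blocks of size $b=d^3$. Let $y(\sigma)\in\R^d$ be the vector of block sums divided by $\sqrt{\alpha b}$. It lies in a grid of spacing $s=2/\sqrt{\alpha b}$. For a realization $V$ of $V^{(k)}$, set
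\[
E(\sigma)=-U(y(\sigma)),\qquad U=\Vg-V,\qquad\nu\propto e^{-E}.
\]
By Lemma \ref{lem:energy}, one flip changes $E$ by at most $3rs=o(1)$. It remains to check (P1), (P2) and the spectral gap.

\emph{The normalizing constant.} Let $\beta$ be the law of $y(\sigma)$ under uniform spins. For grid points with $|y|\le6\ell$, Stirling's formula gives
\[
\log\frac{\beta(y)}{s^d\gamma(y)}=O\Big(\frac{d+|y|^4}b\Big)=o(1).
\]
In this region, $U$ and $\log\gamma$ vary by $O(sd)=o(1)$ over a grid cell. Hence
\begin{equation}\label{eq:llt}
\beta(y)e^{U(y)}=(1+o(1))\,s^d\gamma(x)e^{U(x)}\qquad\text{if }|y|\le6\ell\text{ and }|x-y|_\infty\le s.
\end{equation}
Under both $\beta$ and $\gamma$ we have $\E e^{\alpha|y|^2/4}\le2^{d/2}$, so the complement of $B(0,3\ell)$ has mass at most $e^{-d}$. Also $U=0$ there, and $U\ge0$ everywhere. Thus $2^{-n}Z(E)=(1+o(1))Z(V)/Z(\Vg)$. This proves (P1), with a new constant $Z_*$.

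\emph{The oracle.} A query to $E$ needs one query to $V$. To sample $\nu$, draw $x\sim\pi_V$ and round it to the nearest grid point $y$. Reject if $|y|>4\ell$. Otherwise one energy query determines the ratio
\[
\beta(y)e^{U(y)}\Big/\int_{|x'-y|_\infty\le s/2}e^{U(x')}\gamma(dx')=1+o(1).
\]
Accept with probability equal to half this ratio, and return a uniform configuration with block vector $y$. The result has law $\nu$ conditioned on $|y|\le4\ell$, and each trial succeeds with probability at least $1/3$. With at most $d$ trials, the total variation error is at most $e^{-d}+(2/3)^d$. By Theorem \ref{th:main}, spin transcripts of cost $N\le1+1/\varepsilon$ therefore differ by at most $8d^2N^22^{-m/2}+4N(2/3)^d\le\varepsilon^2$. This proves (P2).

\emph{The spectral gap.} Write $\sigma^i$ for $\sigma$ with spin $i$ flipped, and put $\mathcal D(f)=\sum_i\E_\nu(f(\sigma^i)-f(\sigma))^2$. The Dirichlet form of the Metropolis chain is at least $\mathcal D(f)/(2en)$. So it suffices to prove
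\begin{equation}\label{eq:spin}
\Var_\nu f\le C\mathcal D(f)\log d.
\end{equation}

First let $f$ depend only on $y$, and let $\tilde f$ be its multilinear interpolation on the grid cells. On each cell, Jensen's inequality bounds the average of $|\partial_j\tilde f|^2$ by $s^{-2}$ times the average squared difference of $f$ over the edges in direction $j$. For $|y|\le6\ell$, every block has at least $b/4$ spins of each sign. Summing over cells and using \eqref{eq:llt}, we obtain
\[
\int_{B(0,5\ell)}|\nabla\tilde f|^2d\pi_V\le C\mathcal D(f).
\]
By Lemma \ref{lem:poincare}, we may subtract a constant from $f$ so that $\int_{B(0,5\ell)}\tilde f^2d\pi_V\le C\mathcal D(f)\log d$.

The mean of $f$ over the vertices of a cell equals the mean of $\tilde f$ over the cell. By the Poincar\'e inequality of the discrete cube, the variance over the vertices is at most the sum over $j$ of the average squared differences in direction $j$. Summing over the cells contained in $B(0,5\ell)$ gives
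\[
\E_\nu\big[f^2\mathbf 1_{|y|\le4\ell}\big]\le C\mathcal D(f)\log d.
\]
The measure $\nu$ dominates a constant multiple of the uniform measure, and equals that multiple on $\{|y|>4\ell\}$. Apply \eqref{eq:anchor} and the discrete Poincar\'e inequality to the uniform measure, with $B=\{|y|\le4\ell\}$. This bounds the rest of $\E_\nu f^2$, and proves \eqref{eq:spin} for functions of $y$.

For general $f$, let $\bar f=\E_\nu[f\mid y]$. This is the average of $f$ over permutations within blocks, so $\mathcal D(\bar f)\le\mathcal D(f)$. Given $y$, the blocks are independent and uniform on slices of $\{-1,1\}^b$. On such a slice, the Bernoulli--Laplace inequality \cite{DS} states that
\[
\Var f\le\frac1{2b}\sum_{i<j}\E\big(f(\sigma^{(ij)})-f(\sigma)\big)^2,
\]
where $\sigma^{(ij)}$ exchanges spins $i$ and $j$. A nontrivial exchange consists of two flips, and $\nu(\sigma)\le e\,\nu(\sigma^i)$. Tensorizing over the blocks gives $\E_\nu\Var(f\mid y)\le C\mathcal D(f)$. Adding the bound for $\Var_\nu\bar f$ proves \eqref{eq:spin}.
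\end{proof}

\section{Conclusion}\label{sec:conclusion}

We have shown that, in the black-box model, a likelihood carries information that polynomially many exact samples and energy queries cannot supply. This remains true when the Hessian is bounded and the Poincar\'e constant is logarithmic in the dimension. A reversible chain can sample such a target at polynomial cost, while a sampler that reports its likelihood needs exponentially many calls in the worst case. With one discrete parameter, the same fact prevents every efficient reversibility loss from certifying the mode weights on all targets.

The results are worst-case and asymptotic, and the constants are large. They give no lower bound for a specific explicit energy such as the Ising model. The efficient sampler of Proposition \ref{prop:mix} calls the energy during generation, so we make no claim that training a network with \eqref{eq:loss} succeeds on these targets. We do not know whether the separation persists with a bounded Poincar\'e constant, or with a polylogarithmic log-Sobolev constant.

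\appendix
\section{Mixing of the Metropolis kernel}\label{app:metropolis}

We prove Proposition \ref{prop:mix}, following the conductance argument of \cite{LS,ALPW}. Write $\pi=\pi_V$. Let $\mathrm{Ch}$ be the Cheeger constant, that is, the largest number with $\mathrm{Ch}\int|f-\mathrm{med}f|\,d\pi\le\int|\nabla f|\,d\pi$ for all Lipschitz $f$. The Buser--Ledoux inequality \cite{Ledoux,DPM} states that $1/C_P(\pi)\le C(\sqrt\lambda\,\mathrm{Ch}+\mathrm{Ch}^2)$ whenever $\nabla^2V\succeq-\lambda I$ with $\lambda\ge0$. Hence $\mathrm{Ch}\ge c/\log d$.

Let $s=(100d)^{-1/2}$ and $\zeta\sim\mathcal N(0,I_d)$. We have
\[
V(x+s\zeta)-V(x)\le s\langle\nabla V(x),\zeta\rangle+|\zeta|^2/(2d).
\]
By symmetry and Jensen's inequality, the acceptance probability from every $x$ is at least $e^{-1/2}/2>0.3$. Suppose that $|x-x'|\le s/10$ and $V(x)\le V(x')$. The two proposal laws are within distance $0.05$, and each proposed point is at least as likely to be accepted from $x'$ as from $x$. Therefore $\TV(P(x,\cdot),P(x',\cdot))\le3/4$.

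Given $S$ with $\pi(S)\le1/2$, put
\[
S_1=\{x\in S:P(x,S^c)<1/8\},\qquad S_2=\{x\notin S:P(x,S)<1/8\}.
\]
These sets are at distance at least $s/10$. If $\pi(S_1)\le\pi(S)/2$ or $\pi(S_2)\le\pi(S^c)/2$, then $Q(S\times S^c)\ge\pi(S)/16$. Otherwise, apply the definition of $\mathrm{Ch}$ to $\min\{10\,\dist(\cdot,S_1)/s,1\}$. It gives $\pi((S_1\cup S_2)^c)\ge s\,\mathrm{Ch}\,\pi(S)/20$. By symmetry of $Q$, we have $Q(S\times S^c)\ge\pi((S_1\cup S_2)^c)/16$. Thus $\Phi\ge c/(\sqrt d\log d)$.

For $\mu=f\pi$, decomposing \eqref{eq:defect} into level sets gives
\[
\mathcal R_P(\mu)=\int_0^\infty Q\big(\{f>t\}\times\{f\le t\}\big)\,dt\ge\Phi\int|f-\mathrm{med}f|\,d\pi\ge\Phi\,\TV(\mu,\pi).
\]

Finally, $\gamma\le e^{2C_*d}\pi$ by Definition \ref{def:class}. By \cite{LS}, a lazy reversible chain of conductance $\Phi'$, started from a law at most $M\pi$, has error at most $\sqrt M(1-\Phi'^2/2)^t$ after $t$ steps. Taking $\Phi'=\Phi/2$ completes the proof. \qed

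\end{document}
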